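# Stacked Anchors: Near-Optimal PSL Documents for Hölder Beliefs Bounded Away from 0 and 1

Claude

*Autonomous unpublished manuscript*

## Abstract

HapBO guides Bayesian optimization with a belief function compiled from a document in the Prior Specification Language (PSL). Its expressivity theorem approximates a Lipschitz belief on $[0,1]^d$ with error $O(K^{-1/d})$ using $K$ anchors. An anchor only blends in a constant, so one might expect smoothness to help little. We show that this changes when anchor sets are stacked, as the PSL compiler permits. We fix the dimension, take beliefs bounded away from 0 and 1, and assume that a lone anchor has a Wendland-type radial weight. Anchors alone then approximate $C^s$ beliefs with error $K^{-s/d+o(1)}$ for every $s\ge1$. For Lipschitz beliefs and $d\ge2$ they achieve $O((K\log K)^{-1/d})$, and the worst-case length of these documents is within a constant factor of the best possible in any language. Conversely, under a regularity assumption on the compiler's closed forms, documents of size $K$ in the full vocabulary have worst-case error $\Omega((K\log K)^{-s/d})$. In this setting, we thus determine the optimal exponent for every $s\geq1$, and the exact Lipschitz rate for $d\ge2$.

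## 1 Introduction

Prior-guided Bayesian optimization (BO) needs a numerical belief about where good configurations lie. HapBO (Giroux et al., 2026) obtains one by having a language model write a PSL document. A deterministic compiler turns the document into a function $\pi:\mathcal X\to[0,1]$, and the acquisition is multiplied by $1-\alpha+\alpha\pi$.

PSL has *macro tokens*, such as bumps, ridges and periodic terms, and *anchors*, which impose a value near a point. Theorem 1(c) of Giroux et al. shows that $K$ anchors approximate Lipschitz beliefs with error $O(K^{-1/d})$. This error enters the constant of their regret bound. They view the macros as a way to shorten documents, and they propose refining the vocabulary as future work.

We ask how far their rate can be improved, and whether another vocabulary could help. Their proof uses one anchor set on a fixed grid, which cannot beat $K^{-2/d}$ even on quadratic beliefs (Proposition 1). Their compiler, however, accepts several anchor sets and applies them in order. This ordering turns out to be enough to reach the limits of the whole language.

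Throughout, $d$ is fixed, beliefs are bounded away from 0 and 1, and a lone anchor has a Wendland-type weight (Assumption 1). We make four contributions.

**(i)** Stacked anchors approximate $C^s$ beliefs with error $K^{-s/d+o(1)}$ for every $s\ge1$. An infinitely smooth belief needs only $\varepsilon^{-o(1)}$ anchors for error $\varepsilon$.

**(ii)** For Lipschitz beliefs and $d\ge2$, stacked anchors achieve $O((K\log K)^{-1/d})$.

**(iii)** If the compiler's other formulas are regular (Assumption 2), the full vocabulary cannot beat $(K\log K)^{-s/d}$ in the worst case, even with fields of infinite precision.

**(iv)** The documents in (ii) have $O(\varepsilon^{-d})$ characters. No language over a finite alphabet has a smaller worst-case order.

## 2 Related Work

**Convex blending.** A single anchor set is an interpolant in the style of Shepard (1968), with the compactly supported weights of Wendland (1995). The second-order barrier for positive linear methods goes back to Korovkin (1960). Applying anchors in sequence is the "over" operation of alpha compositing (Porter and Duff, 1984), whose Lie structure was studied by Duff (2017). A recent analysis bounds the compositing error by a weighted average of the errors of the layers (Kaushik et al., 2026, Proposition G.3). Our rates depend on cancellation between layers, which such a bound does not capture. Daniels and Rigollet (2025) prove approximation bounds for additive mixtures of anisotropic splats. Anchors, by contrast, are isotropic, opaque at their centres, and restricted to values in $[0,1]$.

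**Beating the parameter count.** Methods that select $K$ parameters continuously cannot beat $K^{-s/d}$ (DeVore et al., 1989). ReLU networks with several hidden layers gain a logarithm through discontinuous selection (Yarotsky, 2017; Shen et al., 2022). From Lupanov (1958) and Yarotsky (2017) we borrow the idea of reusing a small library of local patterns. Obtaining products by doing and undoing noncommuting operations is in the spirit of Ben-Or and Cleve (1992). Our contribution is to make these ideas work with anchors, which overwrite the only available field and cannot be inverted.

**Lower bounds.** We use the sign-counting method of Warren (1968) and Goldberg and Jerrum (1995), with the packings of Kolmogorov and Tikhomirov (1959). This part adapts standard tools to unbounded frequencies and to interpolating weights.

## 3 Methodology

### 3.1 Anchors with non-constant values

An anchor with weight $\psi$ and value $v$ replaces the current field $u$ by $(1-\psi)u+\psi v$. Suppose we could subtract a function $F$, apply the anchor, and add $F$ back. The anchor would then behave as if its value were the function $v+F(x)$.

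We add and subtract $F$ using the *rims* of other anchors, where their weights are small. The interiors of these auxiliary anchors destroy the field. We therefore sweep the domain, keeping those interiors in the part not yet painted.

### 3.2 Two choices of value

For smooth beliefs, $F$ is a Taylor polynomial, corrected in advance for the disturbance that later rims will cause. The unpainted region is a union of balls that shrink towards their centres.

For Lipschitz beliefs, $F$ is a periodic pattern drawn from a library, and all anchors in a tile that need the same pattern are applied together. The position of an anchor in the document then carries order $\log K$ bits about the belief. The patterns arise as moiré fringes between families of concentric spheres.

### 3.3 Theory guarantees

The table lists worst-case uniform errors over $C^s$ beliefs bounded away from 0 and 1.

| Documents of size $K$ | Error | Result |
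|---|---|---|
| One interpolating partition of unity, fixed centres | $\Omega(K^{-\min(s,2)/d})$ | Proposition 1 |
| Stacked anchors, $s\ge1$ (Assumption 1) | $K^{-s/d+o(1)}$ | Theorem 1 |
| Stacked anchors, $s=1$, $d\ge2$ (Assumption 1) | $O((K\log K)^{-1/d})$ | Theorem 2 |
| Full vocabulary (Assumption 2) | $\Omega((K\log K)^{-s/d})$ | Theorem 3 |

The margin from 0 and 1 excludes no selection rule with trust $\alpha<0.9$ (Remark 1). Appendix A contains the formal statements and proofs.

## 4 Conclusion and future work

Under our assumptions, anchors alone attain the best exponent available to PSL. For Lipschitz beliefs with $d\ge2$, changing the vocabulary can shorten worst-case documents by at most a constant factor.

The results have limits. Giroux et al. describe their weights and shapes without printing every formula, so Assumptions 1 and 2 are our formalization of that description. Our constants are large, and the constructions are not practical elicitation procedures. A factor $K^{o(1)}$ remains open for $s>1$, and for $s=d=1$. We also do not know whether the upper bounds extend to all beliefs that touch 0 or 1.

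## References

- M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.*, 1992.
- M. Daniels and P. Rigollet. Splat regression models. arXiv:2511.14042, 2025.
- R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 1989.
- T. Duff. Deep compositing using Lie algebras. *ACM Trans. Graph.*, 2017.
- J.-S. Giroux, R. Guay Hottin and M. Bonizzato. HapBO: Harnessed α-π Bayesian optimization via expert natural language priors. arXiv:2611.25100, 2026.
- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- P. Kaushik, S. Paul and A. Yuille. Honeycomb-Surfels: Compact hexagonal primitives for efficient scene rendering and reconstruction. arXiv:2610.37668, 2026.
- A. Kolmogorov and V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 1959.
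- P. Korovkin. *Linear Operators and Approximation Theory*. 1960.
- O. Lupanov. A method of circuit synthesis. *Izv. VUZ Radiofizika*, 1958.
- R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 1993.
- T. Porter and T. Duff. Compositing digital images. *SIGGRAPH*, 1984.
- Z. Shen, H. Yang and S. Zhang. Optimal approximation rate of ReLU networks in terms of width and depth. *J. Math. Pures Appl.*, 2022.
- D. Shepard. A two-dimensional interpolation function for irregularly-spaced data. *ACM National Conference*, 1968.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.
- H. Wendland. Piecewise polynomial, positive definite and compactly supported radial functions of minimal degree. *Adv. Comput. Math.*, 1995.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.

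## Appendix A: Theory

**Notation.** Let $\mathcal X=[0,1]^d$, $s\ge1$, $L>0$, $a\in(0,1/2)$ and $k_s=\lceil s\rceil-1$. The class $\mathcal G_s$ consists of the functions $g:\mathcal X\to[a,1-a]$ whose derivatives of orders $1,\dots,k_s$ are bounded by $L$, and whose derivatives of order $k_s$ are $(s-k_s)$-Hölder with constant $L$. In particular, the members of $\mathcal G_1$ are $L$-Lipschitz.

We write $\mathbb B(z,r)$ for the closed Euclidean ball. Constants may depend on $d,s,L,a$, the compiler, and parameters declared fixed, but never on $g$. The integer $n$ is always sufficiently large.

### A.1 Compiler contract

Algorithm 1 of Giroux et al. forms a score $\Sigma$ and a product of gates $\Gamma$ from the macro tokens, and sets
$$\pi_0=\operatorname{clip}\Big(\frac{\max\{\Sigma,0\}\,\Gamma-m_0}{m_1-m_0},\,0,\,1\Big),\qquad m_0<m_1. \tag{1}$$
Starting from $\pi_0$, it applies each anchor set in turn:
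$$\pi\leftarrow\Big(1-\sum_j\psi_j\Big)\pi+\sum_j\psi_jv_j. \tag{2}$$
A set has centres $z_j\in\mathcal X$, values $v_j\in[0,1]$, and a radius $\rho>0$, equal to $\sqrt d$ times its bandwidth. The weights are nonnegative and sum to at most one, and $\psi_j(x)=0$ when $|x-z_j|\ge\rho$.

The *size* of a document is its number of anchor points plus its number of macro tokens, nested ones included. A *stack* is a sequence of one-point anchor sets. Our upper bounds use only stacks, and they hold for every initial field $\pi_0:\mathcal X\to[0,1]$.

**Assumption 1 (lone anchor; used for upper bounds).** A one-point set has weight $\psi(x)=\omega(|x-z|/\rho)$. The profile $\omega$ is Lipschitz and nonincreasing, with $\omega(0)=1$ and $\omega=0$ on $[1,\infty)$. Its restriction to $[1/2,1]$ is $C^\infty$ and has a zero of exact integer order $p\ge2$ at 1.

An example is Wendland's $\omega(t)=(1-t)_+^4(4t+1)$.

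**Assumption 2 (regular closed forms; used for the lower bound).**

(a) The weights of a $k$-point set at $x$ are fixed functions of $1/\rho$ and the distances $D_j=|x-z_j|$. For $t\in(0,1]$, they are $(2k/t)^{O(1)}$-Lipschitz on the region where all $D_j\in[t,\sqrt d]$.

(b) In a document of size $K$, both $\Sigma$ and $\Gamma$ are formulas of size $O(K)$ in additions and multiplications, with *elementary* leaves. An elementary function is a formula of bounded size built by arithmetic and sign tests from real constants, coordinates, $e^{q(x)}$ and $\cos q(x)$, where $\deg q\le2$.

Part (a) holds, for example, for the Shepard weights
$$\psi_j=\min\Big\{1,\sum_i\omega_i\Big\}\frac{\omega_jD_j^{-2}}{\sum_i\omega_iD_i^{-2}},\qquad \omega_j=\omega(D_j/\rho).$$
Part (b) covers split and product Gaussians, Gaussian ridges, ramps, logistic steps, raised cosines, boxes, and conditionals built from them.

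**Proposition 1 (one fixed anchor set).** Suppose that a single set of $K$ anchors has centres independent of $g$, has weights summing to one, and is exact at its centres. For any choice of values, its worst-case error over $\mathcal G_s$ is $\Omega(K^{-\min(s,2)/d})$.

*Proof.* By volume, some $x_0\in\mathcal X$ is at distance $\Omega(K^{-1/d})$ from all centres. For small $c$, the belief $g=\frac12+c|x-x_0|^{\min(s,2)}$ lies in $\mathcal G_s$. If the error is $\varepsilon$, exactness gives $v_j\ge g(z_j)-\varepsilon$. Hence
$$\tfrac12+\varepsilon\ge\pi(x_0)\ge\min_jv_j\ge\tfrac12+\Omega(K^{-\min(s,2)/d})-\varepsilon.\qquad\square$$

### A.2 Common results on words

Measure all values from a reference level. A *damping* is an anchor whose value is that level, so it acts by $u\mapsto(1-\psi)u$. A *shift* acts by $u\mapsto u+t$ for a constant $t$.

A *word* $W$ is a finite sequence of dampings and shifts, applied from left to right. It acts pointwise by $u\mapsto Tu+F$. Its *transparency* $T$ is the product of its factors $1-\psi$, and $F$ is its *output*. The word $tW$, obtained by multiplying all shifts by $t$, has transparency $T$ and output $tF$.

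Shifts are not PSL operations, but they can be removed.

**Lemma 1 (removing shifts).** Consider a sequence of one-point anchors and shifts in which the shifts sum to zero. Its action is unchanged if we delete the shifts and decrease each anchor's value by the sum of the preceding shifts.

*Proof.* The identity $(1-\psi)(u+t)+\psi v=(1-\psi)u+\psi(v-t)+t$ moves every shift to the end. $\square$

We will check in each construction that the new values lie in $[0,1]$.

We also use the following consequence of induction. If successive errors at a point satisfy $|e_k|\le S_k|e_{k-1}|+(1-S_k)D+\zeta_k$, with $S_k\in[0,1]$ and $D,\zeta_k\ge0$, then
$$|e_N|\le|e_0|\prod_kS_k+D+\sum_k\zeta_k. \tag{3}$$

### A.3 Regime I: smooth beliefs

**Lemma 2 (synthesis of power series).** Fix positive integers $m$ and $A$. There is a fixed sequence of dampings with formal weights $\psi_1,\dots,\psi_m$ with the following property. For every power series $Q(\psi)$, shifts can be inserted so that the output agrees with $Q$ in all degrees below $A$. The shifts are linear in those coefficients of $Q$, and they sum to $Q(0)$.

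*Proof.* The vectors $\nu(l)=(l,l^A,\dots,l^{A^{m-1}})$, for $0\le l\le A^m$, increase coordinatewise. We can therefore arrange the dampings so that a shift $t_l$ is followed by exactly $\nu_k(l)$ dampings of type $k$. The output is
$$\sum_lt_l\prod_k(1-\psi_k)^{\nu_k(l)},$$
and its coefficient of $\psi^\beta$ is $(-1)^{|\beta|}\sum_lt_l\prod_k\binom{\nu_k(l)}{\beta_k}$.

The polynomials $\prod_k\binom{\nu_k}{\beta_k}$ with $|\beta|<A$ are linearly independent and have degree below $A$ in each variable. Substituting $\nu=\nu(l)$ sends distinct monomials of this kind to distinct powers of $l$, with exponents below $A^m$. So no nontrivial combination vanishes for all $0\le l\le A^m$. The map from shifts to coefficients is therefore onto, and we fix a linear right inverse. The constant coefficient is $\sum_lt_l$. $\square$

The next lemma recovers a distance from rim weights. It is essential that the exponent in its coefficient bound does not grow with the accuracy order $A$.

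**Lemma 3 (reading a distance).** Put $\Omega(y)=\omega(e^{-y})$ for $y\ge0$, and fix $A$. For small $\theta>0$ there is a polynomial $Z_\theta$, of bounded degree and with coefficients $O(\theta^{-p})$, such that
$$Z_\theta\big(\Omega(y),\Omega(y+\theta),\dots,\Omega(y+p\theta)\big)=e^{-2y}+O(\theta^A)\qquad(0\le y\le5\theta).$$

*Proof.* Extend $\Omega$ smoothly to a neighbourhood of 0, where it has a zero of order $p$. Let $\Delta_\theta$ be the forward difference. For $0\le j<p$ define
$$E_j(y,\theta)=\theta^{j-p}\Delta_\theta^{p-j}\Omega(y)=\int_{[0,1]^{p-j}}\Omega^{(p-j)}\Big(y+\theta\sum_iu_i\Big)\,du .$$
This function is smooth in $(y,\theta)$. Its Taylor series begins with a homogeneous form of degree $j$ whose $y^j$ coefficient is nonzero.

Hence, for integers $b,k\geq0$, the function $\theta^b\Omega(y)^kE_j$ begins with a form of degree $b+kp+j$ whose highest power of $y$ is $y^{kp+j}$. In each total degree these forms are triangular with respect to the monomials, so they are a basis.

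Subtracting degree by degree, we write $e^{-2y}$ as a fixed finite linear combination of the functions $\theta^b\Omega^kE_j$, plus $O((|y|+\theta)^A)$. Each of these functions contains just one factor $E_j$, which is a linear combination of the $\Omega(y+i\theta)$ with coefficients $O(\theta^{-p})$. $\square$

**Theorem 1 (stacks do not saturate).** Under Assumption 1, let $d\ge1$, $s\ge1$ and $\eta>0$. Every $g\in\mathcal G_s$ has a stack of at most $K$ anchors with
$$\|\pi-g\|_\infty\le C_\eta K^{-s/d+\eta}.$$

*Proof.* Fix $\gamma\in(0,1/(2p+2)]$ and set
$$h=1/n,\qquad\theta=h^\gamma,\qquad\varepsilon=h^s,\qquad A=\lceil(s+d+1)/\gamma\rceil .$$
We reach error $O(\varepsilon)$ with $O(n^{d+(p+1)\gamma}\log^2n)$ anchors. Since $\gamma$ can be arbitrarily small, this proves the theorem.

*Step 1 (the sweep).* Let $\mathcal O$ be the set of centres of the $n^d$ grid cubes of side $h$. Put $r_i=2\sqrt d\,h\,e^{-i\theta}$. Let $I=O(\theta^{-1}\log n)$ be the first index with $r_I\le\varepsilon$.

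For $0\le i<I$, round $i$ has one *stage* $\sigma=(i,o)$ for each $o\in\mathcal O$. Rounds are performed in increasing order, and the stages of a round in any fixed order. Define
$$\mathcal X_i=\{x\in\mathcal X:\operatorname{dist}(x,\mathcal O)>r_{i+1}\},\qquad U_\sigma=\mathcal X_i\cap\mathbb B(o,(1+\theta)r_i).$$
The sets $\mathcal X_i$ increase with $i$, and $\mathcal X_{-1}$ is empty.

The *helpers* of stage $\sigma$ are the $(d+1)(p+1)$ anchor weights with centres
$$z_0=o,\qquad z_k=o+\theta r_ie_k\quad(1\le k\le d)$$
and radii $r_ie^{(2+j)\theta}$, $0\le j\le p$. Their centres lie in $\mathcal X$.

Let $x\in\mathcal X_i$, and consider a helper from a round $i'\ge i$. Its centre is at distance at least $r_{i+1}-\theta r_i\ge r_ie^{-3\theta}$ from $x$. Its radius is at most $r_ie^{(p+2+i-i')\theta}$. Its weight therefore satisfies
$$\psi(x)=O(\theta^p),\qquad\text{and}\qquad\psi(x)=0\ \text{ if }i'\ge i+p+5. \tag{4}$$

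Let $\mathcal H_\sigma$ consist of the helpers of $\sigma$, together with those helpers of later stages that are not identically zero on $U_\sigma$. All helpers have radius $O(h)$, so (4) gives $|\mathcal H_\sigma|=O(1)$.

Let $T_\sigma$ be the transparency of the damping sequence of Lemma 2 on $\mathcal H_\sigma$. It is a product of $O(1)$ factors $1-\psi$, and it is determined before any shifts are chosen.

*Step 2 (anticipating later stages).* Associate with $\sigma=(i,o)$ the pointwise map
$$\mathcal L_\sigma(u)=g(o)+T_\sigma^2\,(u-g(o)).$$
By (4), the maps of all rounds $i'\ge i$ are invertible on $\mathcal X_i$. For $x\in\mathcal X_i$, let $g_\sigma(x)$ be the value that the maps of all stages after $\sigma$ carry to $g(x)$. Put $g_\sigma^-=\mathcal L_\sigma^{-1}(g_\sigma)$. We aim for $g_\sigma^-$ before the stage and for $g_\sigma$ after it.

Suppose that the map of a later stage $(i',o')$ is not the identity on $U_\sigma$. It then uses a helper from a round at least $i'$ that does not vanish on $U_\sigma$. This forces $i'<i+p+5$ and $|o'-o|=O(h)$, so there are only $O(1)$ such stages. The same argument at a single point shows that $g_\sigma$ and $g^-_\sigma$ are $O(1)$ throughout $\mathcal X_i$.

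Every helper used by a later stage either vanishes on $U_\sigma$ or belongs to $\mathcal H_\sigma$. Composing the $O(1)$ relevant inverse maps gives
$$g_\sigma-g(o)=\Phi(\psi)\,(g-g(o))+\Psi(\psi)\qquad\text{on }U_\sigma. \tag{5}$$
Here $\Phi$ and $\Psi$ are rational functions of bounded degree in the weights of $\mathcal H_\sigma$, with denominators that are products of factors $1-\psi$. Their numerators have coefficients $O(1)$ and $O(h)$ respectively, because $g(o')-g(o)=O(h)$.

*Step 3 (writing the target in the weights).* For $x\in U_\sigma$, put $y_k=\log(r_ie^{2\theta}/|x-z_k|)$. Then $0\le y_k\le5\theta$, and the helpers of $\sigma$ have weights $\Omega(y_k+j\theta)$. Expanding $|x-z_0|^2-|x-z_k|^2$ gives
$$(x-o)_k=\frac{r_ie^{4\theta}}{2\theta}\big(e^{-2y_0}-e^{-2y_k}\big)+\frac{\theta r_i}2 .$$
By Lemma 3, each coordinate of $x-o$ equals, up to $O(\theta^A)$, a polynomial of bounded degree in the weights. Its coefficients are $O(h\theta^{-p-1})=O(\sqrt h)$.

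Substitute these polynomials into the degree-$k_s$ Taylor polynomial of $g-g(o)$ at $o$, and then into (5). We obtain a rational function $Q$ of bounded degree with
$$Q(\psi)=g_\sigma-g(o)+O(\varepsilon)\qquad\text{on }U_\sigma. \tag{6}$$
Its denominator is a product of factors $1-\psi$, and its numerator has coefficients $O(\sqrt h)$.

*Step 4 (the stage).* Use $g(o)$ as the reference level. Apply Lemma 2 to the Taylor series of $Q$ and of $-Q/T_\sigma$, obtaining words $W^+$ and $W^-$. Both have transparency $T_\sigma$. By (4), their outputs satisfy
$$F^+=Q+O(\theta^A),\qquad T_\sigma F^-+F^+=O(\theta^A)\qquad\text{on all of }\mathcal X_i. \tag{7}$$

The stage consists of three parts:

1. the word $W^-$;
2. $\lceil C\theta^{-p}\log n\rceil$ copies of the damping with centre $o$ and radius $(1+\theta)r_i$;
3. the word $W^+$.

Let $S$ be the transparency of the middle part. For large $C$, we have $S\le\varepsilon$ on $\mathbb B(o,r_i)$. Also $S=1$ on $\mathcal X_i\setminus U_\sigma$.

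There are $O(1)$ shifts, each of size $O(\sqrt h)$, and they sum to $Q(0)-Q(0)=0$. By Lemma 1, the stage is a stack whose values are within $O(\sqrt h)$ of $g(o)$. These values lie in $[0,1]$.

Relative to the reference level, the stage maps $u$ to
$$T_\sigma^2Su+(1-S)F^++S(T_\sigma F^-+F^+).$$
Let $e$ be the error from $g_\sigma^-$ before the stage, and $e'$ the error from $g_\sigma$ after it. Since $g_\sigma-g(o)=T_\sigma^2(g_\sigma^--g(o))$, equations (6) and (7) give
$$|e'|\le S|e|+(1-S)\,C\varepsilon+C\theta^A\qquad\text{on }\mathcal X_i .$$

*Step 5 (conclusion).* A point of $\mathcal X_i\setminus\mathcal X_{i-1}$ starts round $i$ with error $O(1)$ and lies in some $\mathbb B(o,r_i)$. It belongs to $\mathcal X_{i'}$ for all $i'\ge i$, and the target after one stage is the target before the next. There are at most $n^{d+1}$ stages, and $n^{d+1}\theta^A\le\varepsilon$. By (3), the final field is within $O(\varepsilon)$ of $g$ on $\mathcal X_{I-1}$.

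Every remaining point is within $\varepsilon$ of some $o\in\mathcal O$. For each $o$, append $\lceil C\log n\rceil$ anchors with centre $o$, radius $2\varepsilon$ and value $g(o)$. By (3), the error is now $O(\varepsilon)$ everywhere. The total number of anchors is $O(n^dI\theta^{-p}\log n)$, as claimed. $\square$

**Corollary 1 (infinitely smooth beliefs).** Under Assumption 1, every $C^\infty$ belief $g:\mathcal X\to(0,1)$ is approximated within $\varepsilon$ by a stack of $\varepsilon^{-o(1)}$ anchors.

*Proof.* For every $s$, the belief lies in $\mathcal G_s$ for some $L$ and $a$. $\square$

### A.4 Regime II: Lipschitz beliefs

Let $d\ge2$ and $g\in\mathcal G_1$. In this subsection we multiply lengths by $n$ and values by $n/L$. Then $g$ is 1-Lipschitz on $[0,n]^d$, and every number within $an/L$ of a value of $g$ is an admissible anchor value. Set
$$w=n^{1/(30p(d+1))},\qquad\ell=w^5,\qquad R=\ell^2/w=w^9,$$
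$$\mu=\ell/R^2=w^{-13},\qquad\kappa=(\ell\mu)^p=w^{-8p}.$$

Partition space into a grid of boxes $o+[-w/2,w/2]\times[-\ell/2,\ell/2]^{d-1}$. A *tile* is such a box inside the domain, at distance at least $2R$ from its boundary. The *half-space* of the tile is $H=\{x:x_1\le o_1+w/2\}$. A point is *near* the tile if $|x-o|\le C\ell$ and $|x_1-o_1|\le Cw$, for a large constant $C$.

**Lemma 4 (periodic patterns).** Under Assumption 1, fix a tile and a positive integer $\Pi=O(\log^2n)$. Let $P$ be a 1-Lipschitz, $\Pi\mathbb Z^d$-periodic function that vanishes somewhere. There is a word $W_P$ with $O(\Pi^{d+1}\ell)$ dampings and total absolute shift at most $\sqrt n$ such that:

- on $H$, we have $1-T=O(\Pi^{d+1}\ell\kappa)$ and $F=O(\Pi)$;
- at points of $H$ that are not near the tile, $T=1$;
- on the tile, $F=P+O(1)$.

*Proof.*

*Step 1 (coordinates).* Put $\xi=x-o$, $z_0=o+Re_1$, and $z_i=z_0-(\ell/2)e_i$ for $1\le i\le d$. These centres lie in the domain. The functions $t_i=(|x-z_i|^2-|o-z_i|^2)/\ell$ satisfy
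$$t_0=\frac{|\xi|^2-2R\xi_1}{\ell},\qquad t_i-t_0=\xi_i\quad(1\le i\le d). \tag{8}$$
On the tile, $|t_i|\le d\ell$. Everywhere,
$$\ell t_i\ge|\xi|^2/2-\ell^2/2-2R\xi_1,$$
and $2R\xi_1\le\ell^2$ on $H$. So any point of $H$ with some $t_i\le2d\ell$ is near the tile.

Let $\psi_{i,k}$ be the weight with centre $z_i$ and squared radius $|o-z_i|^2+k\ell$, for integers $-2d\ell-p-1\le k\le2d\ell$. Then
$$\psi_{i,k}=\Xi\big((k-t_i)\mu_i\big),\qquad\Xi(y)=\omega\big((1+y)^{-1/2}\big),\qquad\mu_i=\frac{\ell}{|x-z_i|^2}.$$
On $H$, these weights vanish except near the tile, where $t_i=O(\ell)$ and $\mu_i=\mu(1+O(\ell/R))$.

Near zero, $\Xi(y)$ is $\beta y_+^p/p!$ plus a function with a Lipschitz $p$-th derivative, for a constant $\beta>0$. Hence on $H$,
$$\psi_{i,k}=O(\kappa),\qquad\psi_{i,k}-\psi_{i,k-1}=O(\kappa/\ell). \tag{9}$$

*Step 2 (periodic splines).* Let $b_j=(-1)^j\binom{p+1}j$. The cardinal B-spline
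$$B(t)=\sum_{j=0}^{p+1}b_j(t-j)_+^p/p!$$
is nonnegative and supported on $[0,p+1]$, and its integer translates sum to one.

For $r\in\{0,\dots,\Pi-1\}$, let $I_r$ be the set of integers $k\equiv r\pmod\Pi$ with $|k|\le2d\ell$. Put $B_{i,r}=\sum_{k\in I_r}B(k-t_i)$. The expansion of $\Xi$ gives
$$\sum_jb_j\psi_{i,k-j}=\beta\mu_i^pB(k-t_i)+O(\mu^{p+1}).$$
Summing over the $O(\ell)$ elements of $I_r$, we get on $H$
$$\sum_{k\in I_r}\sum_jb_j\psi_{i,k-j}=\beta\mu^p\big(B_{i,r}+O(w^{-4})\big). \tag{10}$$

*Step 3 (multiplying an output by a spline).* Fix $i$ and $r$. Let $W$ be a word with $O(\ell)$ of the above dampings, with transparency $T$ and output $F$. For $0\le j\le p+1$, let $G_j$ consist of the dampings $\psi_{i,k-j}$, $k\in I_r$. Let $V_j$ be $T$ times the transparency of $G_j$. By (9) and telescoping, on $H$,
$$1-V_j=O(\ell\kappa),\qquad V_0-V_j=\sum_{k\in I_r}(\psi_{i,k-j}-\psi_{i,k})+O(\ell\kappa^2)=O(\kappa).$$

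With $c_l=(-1)^l\binom{p+2}l$, form the word
$$c_{p+2}W,\ G_{p+1},\ c_{p+1}W,\ \dots,\ c_1W,\ G_0,\ c_0W .$$
Its output is exactly $F\sum_lc_lV_0\cdots V_{l-1}$. Telescoping again,
$$V_0\cdots V_{l-1}=V_0^l-\sum_{j<l}(V_0-V_j)+O(\ell\kappa^2).$$

We have $\sum_lc_lV_0^l=(1-V_0)^{p+2}=O(\ell\kappa^2)$, since $\ell^2\kappa\le1$. Also $-\sum_{l>j}c_l=b_j$ and $\sum_jb_j=0$. The factor multiplying $F$ is therefore the left side of (10), plus $O(\ell\kappa^2)$.

Finally, $\ell\kappa^2/\mu^p=w^{5-3p}\le1/w$. After dividing all shifts by $\beta\mu^p$, the output on $H$ is
$$F\cdot\big(B_{i,r}+O(1/w)\big).$$

*Step 4 (assembling the pattern).* Let $\mathbf r=(r_0,\dots,r_d)\in\{0,\dots,\Pi-1\}^{d+1}$. Start from a single unit shift, and apply Step 3 with $(i,r_i)$ for $i=0,\dots,d$. The resulting word $W_{\mathbf r}$ has $O(\ell)$ dampings and total absolute shift $O(\mu^{-p(d+1)})=O(n^{13/30})$. Its output on $H$ is $\prod_iB_{i,r_i}+O(1/w)$.

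Put $y_{\mathbf r}=(r_1-r_0,\dots,r_d-r_0)$, and let $W_P$ concatenate the words $P(o+y_{\mathbf r})W_{\mathbf r}$. Since $P=O(\Pi)$, the claims about its length, shifts and transparency follow. As $\Pi$ is polylogarithmic, its output on $H$ is
$$F=\sum_{\mathbf r}P(o+y_{\mathbf r})\prod_iB_{i,r_i}+o(1).$$

The products are nonnegative. Their sum is at most one, and it equals one on the tile. If a product is nonzero at $x$, then $r_i\equiv t_i+O(1)\pmod\Pi$ for each $i$. By (8), $y_{\mathbf r}\equiv\xi+O(1)\pmod{\Pi\mathbb Z^d}$, so $P(o+y_{\mathbf r})=P(x)+O(1)$. This proves both claims about $F$. $\square$

**Theorem 2 (logarithmic gain).** Under Assumption 1, let $d\ge2$ and $K\ge2$. Every $g\in\mathcal G_1$ has a stack of at most $K$ anchors with
$$\|\pi-g\|_\infty\le C(K\log K)^{-1/d}.$$

*Proof.* In the rescaled units, it suffices to reach error $O(1)$ with $O(n^d/\log n)$ anchors. Fix an integer $b$ with $\omega(\sqrt d/b)\ge3/4$. If anchors of radius $b\lambda$ are placed on $\lambda\mathbb Z^d$, then every point receives weight at least $3/4$ from a nearest one.

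*Step 1 (libraries).* Let $\mathcal P(\lambda)$ be the class of 1-Lipschitz, $4b\lambda\mathbb Z^d$-periodic functions that vanish somewhere. For $\lambda\ge1$, it contains a uniform 1-net of size at most $e^{C\lambda^d}$. To see this, round the values on a grid of small constant mesh and follow a path through the grid. The first rounded value has $O(\lambda)$ possibilities, and each increment has $O(1)$.

Take the largest integer $\lambda$ with $e^{C\lambda^d}\le\sqrt w$, so that $\lambda^d\asymp\log n$. Put $\lambda_j=2^j\lambda$. By scaling, $\mathcal P(\lambda_j)$ contains a $2^j$-net $\mathcal N_j$ of size at most $\sqrt w$.

Choose $J$ with $\log n\le2^J<2\log n$, and put $\Pi=4b\lambda_J$. Lemma 4 applies to every member of $\mathcal N_0,\dots,\mathcal N_J$. The *core* of a tile is the set of its points at distance at least $\Pi$ from its boundary.

*Step 2 (painting one tile).* Use $g(o)$ as the reference level. First apply the anchors with centres $y\in2^J\mathbb Z^d$, radius $b2^J$ and values $g(y)$ whose supports lie in the tile. Repeat each of them $\lceil\log n\rceil$ times. The incoming error is $O(n)$, so by (3) the error on the core becomes $O(2^J)$.

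Now treat the levels $j=J,\dots,0$. Consider each $y\in\lambda_j\mathbb Z^d$ such that $\mathbb B(y,b\lambda_j)$ lies in the tile. The restriction of $g-g(y)$ to the cube circumscribing this ball extends, by reflections, to a member of $\mathcal P(\lambda_j)$. So some $P_y\in\mathcal N_j$ satisfies
$$|g(y)+P_y-g|\le2^j\qquad\text{on }\mathbb B(y,b\lambda_j). \tag{11}$$

For each $P\in\mathcal N_j$, perform one *pass*:

1. apply $-W_P$;
2. apply the anchors with centre $y$, radius $b\lambda_j$ and value $g(y)$, for all $y$ with $P_y=P$;
3. apply $W_P$.

The shifts sum to zero, and their partial sums are at most $2\sqrt n$ in absolute value. By Lemma 1, the pass is an admissible stack.

At a point $x$, the middle part acts by $u\mapsto Su+(1-S)\bar v$. Here $\bar v$ is a convex combination of the values $g(y)$ of the anchors covering $x$, and we set $\bar v=0$ if there are none. The pass therefore maps $u$ to
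$$T^2Su+T(1-S)\bar v+(1-TS)F .$$
For $e=u-g$, this gives
$$e'=T^2Se+(1-S)(\bar v+F-g)+O\big((1-T)(|g|+|\bar v|+|F|)\big).$$

Near the tile, $g$ and $\bar v$ are $O(\ell)$, as they are measured from $g(o)$. By Lemma 4 and (11), on $H$,
$$|e'|\le S|e|+(1-S)\,C2^j+\zeta,\qquad\zeta=O(\Pi^{d+1}\ell^2\kappa)=O(\Pi^{d+1}w^{-6}). \tag{12}$$
We can take $\zeta=0$ at points that are not near the tile. A tile has at most $(J+1)\sqrt w$ passes, so its terms $\zeta$ sum to $o(1)$.

On the core, the product of the factors $S$ over one level is at most $1/4$. By (3), the core error $\mathcal E_j$ after level $j$ satisfies
$$\mathcal E_j\le\mathcal E_{j+1}/4+C2^j,\qquad\mathcal E_{J+1}=O(2^J).$$
Hence $\mathcal E_0=O(1)$.

*Step 3 (the sweep and the seams).* Paint the tiles in nondecreasing order of $o_1$. A point in a finished core lies in the half-space of every later tile. It lies outside those tiles, so $S=1$ in (12), and it is near only $O(1)$ of them. Its error therefore grows by $o(1)$.

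The points outside all cores have $O(n^d(\Pi/w+R/n))$ nearest integer points in total. At each such integer point $y$, append $\lceil\log n\rceil$ anchors with radius $b$ and value $g(y)$. By (3), the error is now $O(1)$ everywhere. This repair uses $o(n^d/\log n)$ anchors.

*Step 4 (counting).* A tile has volume $V=w\ell^{d-1}\ge w\ell$. Since $d\ge2$, its anchors are bounded as follows.

- The initial anchors number $O(V2^{-Jd}\log n)=O(V/\log n)$.
- The middle parts of the passes use $O(V\sum_j\lambda_j^{-d})=O(V/\log n)$.
- The words $\pm W_P$ use $O(J\sqrt w\,\Pi^{d+1}\ell)=o(V/\log n)$.

Summing over the tiles completes the proof. $\square$

### A.5 Limits of the full vocabulary

We return to the unit cube. We use the following bound of Warren (1968), in the form given by Pollack and Roy (1993). Any $M\geq1$ real polynomials of degree at most $D\geq1$ in $v$ variables realize at most $(CDM)^v$ sign vectors in $\{-,0,+\}^M$, where $C$ is absolute.

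**Theorem 3 (lower bound).** Under Assumption 2, let $d\geq1$ and $s\ge1$. For every $K\ge2$ there is a belief $g\in\mathcal G_s$ such that every PSL document of size at most $K$ has
$$\|\pi-g\|_\infty\ge c(K\log K)^{-s/d}.$$

*Proof.* Take $n$ with $n^d\ge K$, and let $\mathcal D=\{1/n,\dots,1\}^d$. We sort the documents into $n^{O(K)}$ classes whose members nearly agree on most of $\mathcal D$.

*Step 1 (macro tokens).* Ignoring their real constants, the formulas for $\Sigma$ and $\Gamma$ have $e^{O(K)}$ possible forms. Fix one.

At a point $j/n\in\mathcal D$, each $q(j/n)$ is a combination of the rescaled coefficients of $q$, with nonnegative integer multipliers at most $n^2$. Thus $e^{q(j/n)}$ is a monomial of degree $O(n^2)$ in the exponentials of those coefficients. Likewise, $\cos q(j/n)$ is a polynomial of degree $O(n^2)$ in their sines and cosines. Treat these quantities, the other constants, and $m_0,m_1$ as $O(K)$ free real variables.

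At each grid point, each sign test concerns one of $O(1)$ rational functions of degree $O(n^2)$. Apply the sign bound to their numerators and denominators. This splits the parameters into $n^{O(K)}$ classes on which all tests at all grid points are decided. Within a class, each $\Sigma(x)$ and $\Gamma(x)$ is a fixed rational function of degree $O(Kn^2)$.

Put $N=\lceil n^{s+1}\rceil$. Apply the sign bound again, for all $x\in\mathcal D$ and $t\in\{0,1/N,\dots,1\}$, to
$$\Sigma(x),\qquad\Sigma(x)\Gamma(x)-m_0-t(m_1-m_0),\qquad-m_0-t(m_1-m_0).$$
There are still $n^{O(K)}$ classes. By (1), each class determines $\pi_0$ on $\mathcal D$ to within $1/N$.

*Step 2 (anchors).* Let $\mathcal Y$ be the set of grid points at distance less than $1/(3n)$ from some centre. Then $|\mathcal Y|\le K$. On $\mathcal D\setminus\mathcal Y$, replacing each $1/\rho$ by $\min\{1/\rho,3n\}$ changes no weight.

Refine the classes by the sizes of the anchor sets and by $\mathcal Y$. Refine them further by the centres, values and truncated inverse radii, all rounded to multiples of $n^{-C}$. The number of classes remains $n^{O(K)}$.

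Each update (2) is nonexpansive in the incoming field. By Assumption 2(a), at points of $\mathcal D\setminus\mathcal Y$ it is $n^{O(1)}$-Lipschitz in its parameters. For large $C$, two documents in one class therefore differ by at most $2n^{-s-1}$ on $\mathcal D\setminus\mathcal Y$.

*Step 3 (packing).* Let $\varphi$ be smooth and supported in $\mathbb B(0,1/3)$, with $\varphi(0)=1$. For a small constant $c_0>0$, the beliefs
$$g_\chi(x)=\tfrac12+c_0n^{-s}\sum_{y\in\mathcal D}\chi_y\,\varphi(n(x-y)),\qquad\chi\in\{-1,1\}^{\mathcal D}, \tag{13}$$
all lie in $\mathcal G_s$.

Suppose that each of them has a document of size at most $K$ with error at most $c_0n^{-s}/2$. Two sign vectors whose documents share a class must agree outside $\mathcal Y$. Hence
$$2^{n^d}\le2^Kn^{O(K)}.$$
This fails for $n=\lceil(C'K\log K)^{1/d}\rceil$ with $C'$ large. $\square$

**Corollary 2 (optimal rate and length for Lipschitz beliefs).** Let $d\ge2$.

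(a) Under Assumptions 1 and 2, the optimal worst-case error over $\mathcal G_1$ for documents of size at most $K$ is $\Theta((K\log K)^{-1/d})$, with or without macro tokens.

(b) Under Assumption 1, every $g\in\mathcal G_1$ has an anchors-only document of $O(\varepsilon^{-d})$ characters with error at most $\varepsilon$. As $\varepsilon\to0$, every language over a finite alphabet needs $\Omega(\varepsilon^{-d})$ characters for some $g\in\mathcal G_1$.

*Proof.* Part (a) combines Theorems 2 and 3.

For (b), take $n\asymp1/\varepsilon$ in the proof of Theorem 2. All radii lie in $[1/n,1]$, so each weight is $O(n)$-Lipschitz in its centre and radius. Since updates are nonexpansive, rounding all fields to within $n^{-d-3}$ changes $\pi$ by $O(n^{-2})$. Each of the $O(n^d/\log n)$ anchors then takes $O(\log n)$ characters.

Conversely, (13) with $s=1$ gives $2^{\Omega(\varepsilon^{-d})}$ beliefs at pairwise distance greater than $2\varepsilon$. They require distinct strings. $\square$

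For comparison, the grid construction of Giroux et al. lists order $\varepsilon^{-d}$ distinct centres. It therefore takes order $\varepsilon^{-d}\log(1/\varepsilon)$ characters.

**Remark 1 (the margin and the selection rule).** Let $g:\mathcal X\to[0,1]$ have trust $\alpha<0.9$ and multiplier $M=1-\alpha+\alpha g$. Choose $\vartheta\in(0.1/(1-\alpha),1)$. The belief $\tilde g=(\vartheta M-0.1)/0.9$ is as smooth as $g$ and is bounded away from 0 and 1. At trust $0.9$ its multiplier is $\vartheta M$, which selects the same queries as $M$.

If $\|\pi-\tilde g\|_\infty\le\varepsilon$, the compiled multiplier is within a factor $1\pm9\varepsilon$ of $\vartheta M$. For any nonnegative acquisition, each selected query then attains at least a fraction $1-18\varepsilon$ of the maximum of the intended shaped acquisition.
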